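# Optimal Surrogate Losses for Linear Multi-class Classification: Consistency, Robustness and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what efficient training of a linear model can guarantee, for an arbitrary loss function. Suppose that some linear model has risk $c$ under a possibly non-convex loss $\psi$, and that predictions are judged by a discrete metric such as the top-$k$ error. We define a curve $\Gamma$ through score distributions with equal means and covariances. Our results are: (1) a convex surrogate of $\psi$ attains error $\Gamma(c)+\epsilon$ in polynomial time, using constantly many linear scores; (2) unless NP = RP, no efficient learner attains $\Gamma(c)-\epsilon$ with any constant number of linear scores and any link function; (3) in particular, no such learner beats a random list of $k$ labels, even on noise-free data that is top-2 separable with a margin. Under a lattice assumption, the last conclusion holds for all predictors when the data is top-$k$ separable for a slowly growing $k$.

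## 1. Introduction

Loss functions for multi-class classification are usually compared by two properties. A loss is *consistent* if minimizing it over all measurable functions gives the Bayes optimal decision. It is *robust* if its minimizer tolerates label noise. Zhu, Ying and Yang (2023) studied both properties for label-distributionally robust (LDR) losses. They proved top-$k$ consistency for all $k$ at once, and proposed a loss whose temperature adapts to each instance.

Neither property describes efficient training of a restricted model. Cross-entropy (CE) is top-$k$ consistent, yet its best linear model can err on data where another linear model has zero top-2 error (Yang & Koyejo, 2020). Symmetric losses such as the mean absolute error (MAE) are robust (Ghosh et al., 2017), but only if their non-convex risk can be minimized. This leads to the question: *What is the best guarantee that any loss and any efficient training method can give for a linear model, and which loss attains it?*

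We answer this question when the number of classes and the target accuracy are fixed and the input dimension grows. Our contributions are as follows.

- For every loss satisfying a mild regularity condition, we construct a convex surrogate and prove an error bound $\Gamma$ for it (Theorem 1).
- We prove a matching lower bound, assuming only NP ≠ RP (Theorem 2). It covers non-convex and instance-adaptive losses, and networks of any depth whose first layer has constant width.
- We show that efficient top-$k$ consistency fails for linear models for every $2\le k<K$ (Theorem 3). For three classes we find the exact margin at which it becomes possible (Theorem 4). For growing $k$ we remove the restriction on the predictor (Theorem 5).
- We show that non-negative symmetric losses cannot be minimized even weakly, and we find the exact price of label noise for two classes (Theorem 6).

**Table 1.** Comparison with earlier results. The last column concerns predictors of constant width.

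| Problem | Earlier work | This work |
|---|---|---|
| Top-2 separable data | CE can fail | No efficient learner beats guessing |
| Binary margin error | Hinge is essentially the best convex loss | Exact optimum over efficient learners |
| Two halfspaces | Hard for functions of $O(1)$ thresholds | Hard for functions of $O(1)$ real scores |
| Arbitrary loss | None known to us | Exact optimum $\Gamma$ |

## 2. Related Work

**Consistency for restricted models.** Long and Servedio (2013) and Awasthi et al. (2022) study consistency relative to a hypothesis class. Ben-David et al. (2012) and Daniely et al. (2014) prove limits for convex surrogates in binary classification. Our lower bound does not constrain the training method.

**Hardness of learning.** Weak agnostic learning of halfspaces by halfspaces is NP-hard (Guruswami & Raghavendra, 2009; Feldman et al., 2009, 2012). The closest result is that of Khot and Saket (2011): an intersection of two halfspaces cannot be weakly learned by a function of constantly many halfspaces. Each of these works treats one particular learning problem. Lower bounds against unrestricted predictors use cryptographic assumptions or the statistical query model (Diakonikolas et al., 2022, 2025; Tiegel, 2024).

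**Optimality of convex relaxations.** Our model is the theorem of Raghavendra (2008) that one semidefinite relaxation is optimal for every constraint satisfaction problem, under the Unique Games Conjecture. We avoid that conjecture by folding over Smooth Label Cover, following Guruswami et al. (2016) and Briët et al. (2017). Tests based on matching moments appear in Feldman et al. (2012). The additional ingredient here is small bounded noise on a few random blocks of the input. It handles arbitrary link functions and preserves perfect separability.

## 3. The Moment Losses

**Notations.** Let $(x,y)\sim\mathbb P$, with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in[K]$. Norms are Euclidean or Frobenius. Scores lie in a compact set $\mathcal C\subset\mathbb R^m$ containing $0$. The benchmark loss $\psi:\mathcal C\times[K]\to[0,\infty)$ is bounded, and

$$\mathrm{opt}=\inf\{\mathbb E\,\psi(Wx,y):\ \|W\|\le\Lambda,\ Wx\in\mathcal C\text{ a.s.}\}.$$

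We assume that $\psi$ is *regular*. This means that each $\psi(\cdot,y)$ is lower semicontinuous, and that for all $s,y$ and $\epsilon>0$ some nonempty open subset of $\mathbb R^m$ lies in $\mathcal C$, is within distance $\epsilon$ of $s$, and satisfies $\psi(\cdot,y)\le\psi(s,y)+\epsilon$. Every continuous loss on a convex body is regular. Put $c_0=\min\psi$ and $c_1=\sup\psi$.

Decisions come from a finite set $\mathcal A$ and incur error $\mathrm{err}(a,y)\in[0,1]$. For the top-$k$ error, $a$ is a list of $k$ labels and $\mathrm{err}(a,y)=\mathbb I(y\notin a)$. We extend $\mathrm{err}$ linearly to randomized decisions. For $q\in\Delta_K$, let $H(q)=\min_a\sum_yq_y\,\mathrm{err}(a,y)$. Let $\mathrm{Err}(h)=\mathbb E\,\mathrm{err}(h(x),y)$.

**Definition 1.** A predictor has *width* $r$ if $h(x)=F(Ax)$, where $A\in\mathbb R^{r\times d}$ and the link $F$ is any measurable map to randomized decisions. A learner is *efficient* if it runs in time $\mathrm{poly}(d,\Lambda)$ and meets its guarantee with probability at least $2/3$.

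The quantities $K,\mathcal C,\psi,\mathrm{err},r,\epsilon$ are constants, except in Theorem 5. Features are real numbers, of which the learner reads polynomially many digits. It outputs a rational $A$ and a circuit for $F$ that reads polynomially many digits of $Ax$.

### 3.1 The optimal surrogate

Let $\phi(s)=(s,ss^\top)$.

**Definition 2.** A *confusion* consists of $q\in\Delta_K$ and distributions $P_1,\dots,P_K$ of scores with the same value of $\mathbb E_{P_y}\phi$. If they are supported on $\mathcal C$, its *cost* is $\sum_yq_y\mathbb E_{P_y}\psi(s,y)$. For $c\in[c_0,c_1]$, define

$$\Gamma(c)=\sup\Big\{\sum_j\omega_jH(q^j):\ \sum_j\omega_j\,\mathrm{cost}(q^j,P^j)\le c\Big\},$$

where the supremum is over finite mixtures $\omega$ of confusions on $\mathcal C$.

The curve $\Gamma$ does not depend on $d$, $\Lambda$ or $\mathbb P$. For a pair $z$ consisting of a vector and a symmetric matrix, define the *moment loss*

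$$\Psi_\lambda(z,y)=\min_{P\text{ on }\mathcal C}\Big\{\mathbb E_P\psi(s,y)+\lambda\|z-\mathbb E_P\phi\|\Big\}.\tag{1}$$

The objective is jointly convex in $(z,P)$. Hence $\Psi_\lambda$ is convex and $\lambda$-Lipschitz in $z$. Taking a point mass gives $\Psi_\lambda(\phi(s),y)\le\psi(s,y)$. For a slope $b>0$, we decode $z$ by the randomized decision

$$\rho_b(z)\in\arg\min_\rho\max_y\big[\mathrm{err}(\rho,y)-b\,\Psi_\lambda(z,y)\big].\tag{2}$$

**Lemma 1.** $\Gamma$ is concave, non-decreasing and continuous. Suppose that $\Gamma(c)\le a+bc$ on $[c_0,c_1]$, with $b>0$. Then for every $\epsilon>0$ and all sufficiently large $\lambda$,

$$\mathrm{err}(\rho_b(z),y)\le a+\epsilon+b\,\Psi_\lambda(z,y)\qquad\text{for all }z,y.$$

Write $Wx=Xw$, where $w$ is the vectorization of $W$ and $X\in\mathbb R^{m\times md}$ depends linearly on $x$.

**Algorithm 1** (training with the moment loss).

1. By projected stochastic subgradient descent, minimize $\mathbb E\,\Psi_\lambda\big((Xw,XMX^\top),y\big)$ over the convex set $\{(w,M):M\succeq ww^\top,\ \mathrm{tr}\,M\le\Lambda^2\}$.
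2. Draw $w_1,\dots,w_J\sim\mathcal N(0,M-ww^\top)$ independently, and set $Ax=(Xw,Xw_1,\dots,Xw_J)$.
3. Let $\hat z(x)=\big(Xw,\ Xww^\top X^\top+\frac1J\sum_jXw_jw_j^\top X^\top\big)$, which is a function of $Ax$.
4. Output $\rho_b(\hat z(x))$, choosing $b$ from a fixed finite set by validation.

**Theorem 1.** For every $\epsilon>0$, there is a choice of constants for which Algorithm 1 is an efficient learner of constant width with $\mathrm{Err}(h)\le\Gamma(\mathrm{opt})+\epsilon$ on every distribution.

Our main result is that this guarantee cannot be improved.

**Theorem 2.** Let $c\in(c_0,c_1]$, $\epsilon>0$ and $r\ge1$. Unless NP = RP, no efficient learner of width $r$ achieves $\mathrm{Err}(h)\le\Gamma(c)-\epsilon$ on all distributions with $\mathrm{opt}\le c$.

**Remark:** A restriction on the predictor is necessary. With a fixed score range and margin, polynomial kernels of high degree can do better (Birnbaum & Shalev-Shwartz, 2012).

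Theorem 2 follows from the reduction below, which also handles zero benchmark risk. Call a finite mixture of confusions *rational* if all supports are finite and all points and weights are rational.

**Lemma 2.** Fix a rational mixture $(\omega_j,q^j,P^j)_j$ on $\mathbb R^m$, a width $r$, and $\delta,\epsilon>0$. In polynomial time, a 3CNF formula can be mapped to a sampler of triples $(j,y,x)$, with $j\sim\omega$, $y\sim q^j$ and $\|x\|\le1$, such that:

- If the formula is satisfiable, some $W$ of polynomial norm has $Wx=s+e$, where $s\sim P^j_y$ given $(j,y)$ and $\|e\|\le\delta$ always.
- Otherwise, for every $A\in\mathbb R^{r\times d}$ and all $j,y,y'$, the laws of $Ax$ given $(j,y)$ and given $(j,y')$ are within total variation distance $\epsilon$.

All proofs are in the appendix.

### 3.2 Consistency

Data is *top-$k$ separable* if, for some $\|W\|\le\Lambda$, the score $(Wx)_y$ always exceeds the $(k+1)$-th largest score by at least $1$. For $k=1$, the multi-class Perceptron learns such data efficiently. The next case is already intractable.

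**Theorem 3.** Let $2\le k<K$, $\epsilon>0$ and $r\ge1$. Unless NP = RP, no efficient learner of width $r$ achieves top-$k$ accuracy $k/K+\epsilon$ on all top-2 separable distributions.

**Remark:** A random list has accuracy $k/K$. Thus no efficiently minimizable loss, in the LDR family or outside it, is even weakly top-$k$ consistent for linear models. For ordinary linear scorers, the proof also gives NP-hardness on an explicit finite data set.

The hard instances have a small margin relative to the range of the scores. The curve $\Gamma$ determines exactly how small it must be.

**Theorem 4.** Let $K=3$, $0<\gamma<1$ and $\gamma^*=\frac12-\frac1{\sqrt6}\approx0.092$. Suppose that some $\|W\|\le\Lambda$ gives scores $s=Wx$ that always satisfy $\max_is_i-\min_is_i\le1$ and $s_y-\min_is_i\ge\gamma$.

1. If $\gamma>\gamma^*$, Algorithm 1 achieves top-2 error $\epsilon$ for any fixed $\epsilon>0$.
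2. If $\gamma<\gamma^*$, no efficient learner of constant width achieves top-2 error $1/3-\epsilon$, unless NP = RP.

**Remark:** Second moments are essential here. For $\gamma\le1/2$, the zero vector is in the convex hull of the admissible scores of every label. So a non-negative convex loss of the scores that vanishes on admissible scores is minimized by $W=0$.

For growing $k$ the width restriction can be removed. We use the following assumption, which follows from subexponential quantum hardness of worst-case lattice problems (Bruna et al., 2021; see Tiegel, 2024, Assumption 3.4).

**Assumption 1 (continuous LWE).** Let $v$ be a uniformly random unit vector in $\mathbb R^n$. Consider samples $(\xi,t)$ with $\xi\sim\mathcal N(0,I)$, $e\sim\mathcal N(0,n^{-2})$ and $t=\sqrt n\langle v,\xi\rangle+e\bmod1$. For every $\nu<1$, no $2^{n^\nu}$-time algorithm distinguishes them with constant advantage from samples in which $t$ is uniform and independent of $\xi$.

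**Theorem 5.** Under Assumption 1, for all $\tau,\epsilon>0$ there is a sequence of parameters with $k\le(\log d)^\tau$, $K\le(\log d)^2$ and $k/K\to0$ with the following property. For no list size $\ell$ does an efficient learner, of any width, achieve top-$\ell$ accuracy $\ell/K+\epsilon$ on all top-$k$ separable distributions.

### 3.3 Robustness

A loss is *symmetric* if $\sum_y\psi(s,y)$ is a constant $C$.

**Theorem 6.**

1. Let $\psi\ge0$ be a continuous, efficiently computable symmetric loss on $\mathbb R^K$ with $\inf_s\psi(s,y)=0$ for all $y$, such as MAE. Let $\epsilon>0$. Unless NP = RP, no efficient algorithm finds a linear model of risk at most $C/K-\epsilon$, even when one with $\|W\|\le\Lambda$ has risk at most $\epsilon$.
2. Let $y\in\{\pm1\}$, $\mathcal C=[-1,1]$ and $\psi(s,y)=\mathbb I(ys<\gamma)$, where $0<\gamma<1$. For the zero-one error,
$$\Gamma(c)=\min\Big\{\frac12,\ \frac{1+\gamma}{2\gamma}\,c\Big\}.$$

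**Remark:** In part 1, the value $C/K$ is the risk of any constant predictor on balanced classes. The label noise in both parts is adversarial. We make no claim about random or Massart noise.

### 3.4 Adaptivity

Algorithm 1 is not told the noise level $\mathrm{opt}$. Steps 1–3 depend on the metric only through lower bounds on $\lambda$, $J$ and the optimization accuracy. Hence one trained model attains the optimal bound for every $k$, with only the link changing.

The matrix $X(M-ww^\top)X^\top$ is a learned uncertainty of the scores of each instance. It plays the role of the individual temperature of Zhu et al. (2023). By Theorem 2, no other way of adapting the loss to the instance improves the worst-case guarantee at constant width.

## 4. Conclusions

For predictors built from constantly many linear scores, the only obstacle to efficient learning is a set of labels whose scores have equal first and second moments. A single convex surrogate achieves everything that this obstacle permits. Our constants $\lambda$ and $J$ come from compactness and are not explicit. We also do not settle top-2 learning by unrestricted predictors when the score range is unbounded.

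## A. Proof of Lemma 1

Let $G$ be the set of $(c,h)\in[c_0,c_1]\times[0,1]$ for which some confusion has cost at most $c$ and $H(q)\ge h$. Distributions on $\mathcal C$ form a weakly compact set, $\phi$ and $H$ are continuous, and the cost is lower semicontinuous. Hence $G$ is compact.

We have $\Gamma(c)=\max\{h:(c,h)\in\mathrm{conv}\,G\}$. So $\Gamma$ is non-decreasing, concave and upper semicontinuous. On a closed interval, this implies continuity.

For the second claim, by the minimax theorem it suffices to prove

$$H(q)\le a+\epsilon+b\sum_yq_y\Psi_\lambda(z,y)\qquad\text{for all }q,z.$$

Suppose that this fails at $(q^n,z_n)$ for a sequence $\lambda_n\to\infty$. Let $P^n_y$ attain the minimum in (1). Pass to a subsequence with $q^n\to q$ and $P^n_y\to P_y$ weakly.

The sums $\sum_yq^n_y\lambda_n\|z_n-\mathbb E_{P_y^n}\phi\|$ are bounded by $(1+|a|)/b$. Therefore all $P_y$ with $q_y>0$ have the same moments. Replace every other $P_y$ by one of these, obtaining a confusion. Lower semicontinuity gives $H(q)\ge a+\epsilon+b\cdot\mathrm{cost}$. This contradicts $H(q)\le\Gamma(\mathrm{cost})\le a+b\cdot\mathrm{cost}$. ∎

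## B. Proof of Theorem 1

By Lemma 1, there are finitely many lines $a+bc$ above $\Gamma$, with $b>0$, whose minimum is at most $\Gamma+\epsilon$. To obtain them, take supporting lines on a fine grid and increase their slopes slightly. Choose $\lambda\ge1$ so that Lemma 1 holds for all of them. Let $\epsilon'=\min\{1,\epsilon/\max b\}$.

**Optimization.** Put $z(x)=(Xw,XMX^\top)$. If $W$ is admissible in the definition of opt, then $(w,ww^\top)$ is feasible and has $z(x)=\phi(Wx)$. So the minimum in Step 1 is at most opt.

The objective is convex and $\lambda$-Lipschitz, and the feasible set is a spectrahedron of diameter $O(\Lambda+\Lambda^2)$. Restricting $P$ in (1) to a suitable fixed finite set changes $\Psi_\lambda$ by an arbitrarily small uniform amount, and makes it a conic program of constant size. The standard bound for stochastic subgradient descent and Markov's inequality now give, in polynomial time and with probability $0.9$,

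$$\mathbb E\,\Psi_\lambda(z(x),y)\le\mathrm{opt}+\epsilon'.$$

**Reducing the width.** Let $\Sigma(x)=X(M-ww^\top)X^\top$. A vector $g\sim\mathcal N(0,\Sigma)$ satisfies $\mathbb E\|gg^\top-\Sigma\|^2\le2(\mathrm{tr}\,\Sigma)^2$. Hence

$$\mathbb E_{w_1,\dots,w_J}\|\hat z(x)-z(x)\|\le\sqrt{2/J}\;\mathrm{tr}\,\Sigma(x)\le\sqrt{2m/J}\;\|z(x)\|.$$

By (1), $\|z\|\le\max_{\mathcal C}\|\phi\|+\Psi_\lambda(z,y)$. So $\mathbb E\|z(x)\|$ is bounded by a constant. For a large constant $J$, the Lipschitz property and Markov's inequality give $\mathbb E\,\Psi_\lambda(\hat z(x),y)\le\mathrm{opt}+2\epsilon'$ with probability $0.9$.

By Lemma 1, the predictor with slope $b$ has error at most $a+b\cdot\mathrm{opt}+3\epsilon$. The best line therefore gives $\Gamma(\mathrm{opt})+4\epsilon$. Validation loses at most another $\epsilon$ with probability $0.9$. Rounding errors are negligible because $\Psi_\lambda$ is Lipschitz. The width is $m(J+1)$, and rescaling $\epsilon$ completes the proof. ∎

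## C. Proof of Lemma 2

A Label Cover instance is a regular graph $(V,E)$ with a map $\pi_{ev}:[N]\to[N']$ for each edge $e$ and endpoint $v$. An assignment $\sigma:V\to[N]$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(\sigma(v))=\pi_{ev'}(\sigma(v'))$.

**Fact** (Smooth Label Cover; Guruswami et al., 2016, in the form used by Briët et al., 2017). For every $\zeta>0$ there is $D=D(\zeta)$ such that for every $\theta>0$ there are constants $N,N'$ with the following property. It is NP-hard to distinguish satisfiable instances from instances in which no assignment satisfies a $\zeta$ fraction of the edges, even when:

- $|\pi_{ev}^{-1}(l)|\le D$ for all $e,v,l$;
- $\Pr_{e\ni v}[\pi_{ev}(i)=\pi_{ev}(i')]\le\theta$ for all $v$ and $i\ne i'$.

### Construction

Let $\mathcal V\subseteq\mathbb R^{V\times[N]}$ be the subspace defined by

$$\sum_{i\in\pi_{ev}^{-1}(l)}a_{v,i}=\sum_{i\in\pi_{ev'}^{-1}(l)}a_{v',i}\qquad\text{for all }e=\{v,v'\}\text{ and }l\in[N'].\tag{3}$$

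Let $\Pi$ be the orthogonal projection onto $\mathcal V$, which is a rational matrix. Let $R$ bound the norms of all points in the supports of the $P^j_y$. Fix an integer $T$, chosen below, and a rational $0<\delta'\le\delta/(9T\sqrt m)$.

Given $(j,y)$, draw independent uniform vertices $v_0,\dots,v_T$. Start from $u=0$ in $(\mathbb R^m)^{V\times[N]}$ and proceed as follows.

1. For each $i\in[N]$, add an independent $s_i\sim P^j_y$ to $u_{v_0,i}$.
2. For each $t=1,\dots,T$, add independent noise to each of the $mN$ coordinates of block $v_t$. Each noise variable is a sum of nine independent uniform variables on $[-\delta',\delta']$.
3. Output $x=(\Pi\otimes I_m)u/Z$, where $Z=\lceil\sqrt N(R+\delta)\rceil$. Then $\|x\|\le1$.

### The satisfiable case

If $\sigma$ satisfies every edge, the indicator of $\{(v,\sigma(v)):v\in V\}$ lies in $\mathcal V$. So $\sum_vu_{v,\sigma(v)}=Wx$ for a matrix $W$ of norm $Z\sqrt{m|V|}$. This sum equals $s_{\sigma(v_0)}$ plus noise of norm at most $9T\delta'\sqrt m\le\delta$.

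### The unsatisfiable case

Fix $A$. Then $Ax=\sum_{v,i}A_{v,i}u_{v,i}$, where the $r\times m$ matrices $A_{v,i}$ satisfy (3). Define

$$\Sigma_v=\sum_iA_{v,i}A_{v,i}^\top,\qquad S=\sum_{t=1}^T\Sigma_{v_t},\qquad \hat A_{v,i}=(S^+)^{1/2}A_{v,i},$$

where $S^+$ is the pseudoinverse. The matrices $\hat A_{v,i}$ also satisfy (3).

Call $v$ *tame* if $\Sigma_v\preceq S$. For tame $v$, the columns of every $A_{v,i}$ lie in the range of $S$, and

$$\sum_i\|\hat A_{v,i}\|^2=\mathrm{tr}(S^+\Sigma_v)\le r.\tag{4}$$

For a parameter $\beta>0$, call $v$ *heavy* if it is tame and $\|\hat A_{v,i}\|\ge\beta$ for some $i$. Let $\alpha$ and $\eta$ be the fractions of non-tame and heavy vertices. Both depend only on $v_1,\dots,v_T$.

**Step 1: most vertices are tame.** We use the exchangeability of leverage scores, as in Cohen et al. (2015). Put $S'=S+\Sigma_{v_0}$. The $T+1$ numbers $\mathrm{tr}(S'^+\Sigma_{v_t})$ are non-negative and exchangeable, and their sum is at most $r$. If the one for $t=0$ is at most $1/2$, then $\Sigma_{v_0}\preceq S'/2$, so $v_0$ is tame. Markov's inequality gives

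$$\mathbb E\,\alpha\le\frac{2r}{T+1}.\tag{5}$$

**Step 2: few vertices are heavy.** Fix $v_1,\dots,v_T$. For tame $v$, let

$$L_v=\{i:\|\hat A_{v,i}\|\ge\beta/2\},\qquad L'_v=\{i:\|\hat A_{v,i}\|\ge\beta/(4D)\}.$$

By (4), $|L_v|\le4r/\beta^2$ and $|L'_v|\le16rD^2/\beta^2$.

Draw a random oriented edge $e=(v,v')$. Each endpoint is uniform because the graph is regular. With probability at least $\eta-\alpha-\theta(16rD^2/\beta^2)^2$, the vertex $v$ is heavy, $v'$ is tame, and the two maps are injective on $L'_v$ and $L'_{v'}$ respectively.

On this event, take $i$ with $\|\hat A_{v,i}\|\ge\beta$ and put $l=\pi_{ev}(i)$. The other members of $\pi_{ev}^{-1}(l)$ lie outside $L'_v$. So the left side of (3), written for $\hat A$, has norm at least $3\beta/4$.

On the right side, the indices outside $L'_{v'}$ contribute norm at most $\beta/4$, and at most one index lies in $L'_{v'}$. That index must therefore exist and belong to $L_{v'}$. Thus $L_v\times L_{v'}$ contains a pair that satisfies $e$.

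Assign to each tame vertex an independent uniform element of its list, when the list is nonempty. Every edge as above is satisfied with probability at least $(\beta^2/4r)^2$. Since no assignment satisfies a $\zeta$ fraction of the edges,

$$\eta\le\alpha+\theta(16rD^2/\beta^2)^2+\zeta(4r/\beta^2)^2.\tag{6}$$

**Step 3: the noise smooths every link.** Fix $v_0,\dots,v_T$ with $v_0$ tame and not heavy. Write $A_i=A_{v_0,i}$. Then

$$Ax=\sum_iA_is_i+B\xi,$$

where $\xi\in\mathbb R^{mNT}$ collects the noise and $BB^\top=S$.

The sum of three uniform variables on $[-\delta',\delta']$ has a $C^1$ density. This density is positive inside its support and vanishes quadratically at the endpoints. Its Fisher information $\mathcal I$ is therefore finite, and depends only on $\delta'$.

Let $p_0$ be the product of $mNT$ copies of this density. The logarithmic derivatives of its factors are independent and centered. So the Cauchy–Schwarz inequality gives $\|\partial_hp_0\|_{L^1}\le\sqrt{\mathcal I}\,\|h\|$ for every vector $h$. The density of $\xi$ is $p=p_0*p_0*p_0$. It is $C^3$ with compact support, and

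$$\|\partial_h^3p\|_{L^1}\le\mathcal I^{3/2}\|h\|^3.$$

Let $f:\mathbb R^r\to[0,1]$ be measurable. Since $v_0$ is tame, $A_i=BB^+A_i$. Hence, for every $z\in\mathbb R^r$,

$$g(s):=\mathbb E_\xi f(z+A_is+B\xi)=\int f(z+B\xi)\,p(\xi-B^+A_is)\,d\xi.$$

Also $\|B^+A_is\|=\|\hat A_{v_0,i}s\|$. So $g$ differs from its quadratic Taylor polynomial at $0$ by at most $\frac16\mathcal I^{3/2}\|\hat A_{v_0,i}\|^3\|s\|^3$.

Now apply Lindeberg's method: replace $s_i\sim P^j_y$ by $s_i\sim P^j_{y'}$, one index at a time. The quadratic polynomial has the same expectation under both laws. By (4), the total change in $\mathbb E f(Ax)$ is at most

$$\mathcal I^{3/2}R^3\sum_i\|\hat A_{v_0,i}\|^3\le\mathcal I^{3/2}R^3r\beta.\tag{7}$$

**Step 4: the constants.** The vertices are independent of $(j,y)$. By (5)–(7), the total variation distance in the lemma is at most

$$\frac{4r}{T+1}+\mathcal I^{3/2}R^3r\beta+\zeta\Big(\frac{4r}{\beta^2}\Big)^2+\theta\Big(\frac{16rD^2}{\beta^2}\Big)^2.$$

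We make each term at most $\epsilon/4$, from left to right. Choose $T$, which fixes $\delta'$ and $\mathcal I$. Then choose $\beta$, then $\zeta$, which fixes $D$, and finally $\theta$. None of these choices depends on $N$. ∎

## D. Proof of Theorem 2

Choose $c'<c$ with $\Gamma(c')>\Gamma(c)-\epsilon/4$, and take a mixture attaining $\Gamma(c')$. We first make it rational and stable under small perturbations.

Consider one confusion in the mixture. By Carathéodory's theorem, each $P_y$ may be taken finitely supported, without changing its moments or its cost. Using regularity, move each atom to a nearby rational point inside an open subset of $\mathcal C$ on which the loss is at most slightly larger. Round the weights to rationals, and call the result $P'_y$. The moments of the $P'_y$ now agree up to an arbitrarily small error.

To restore equality, fix a finite rational set $U$ in the interior of $\mathcal C$ such that $\phi(U)$ affinely spans the moment space. Such a set exists because no nonzero quadratic polynomial vanishes on an open set. The average $z_0$ of $\phi(U)$ is interior to $\mathrm{conv}\,\phi(U)$.

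Fix a small rational $\kappa>0$. If the preceding errors are small enough, there is a rational distribution $Q_y$ on $U$ with

$$\mathbb E_{Q_y}\phi=z_0+\frac{1-\kappa}{\kappa}\big(\mathbb E_{P'_1}\phi-\mathbb E_{P'_y}\phi\big).$$

The distributions $(1-\kappa)P'_y+\kappa Q_y$ have equal moments, and the correction adds at most $\kappa c_1$ to the cost. Finally, round $\omega$ and the $q^j$.

We obtain a rational mixture with $\sum_j\omega_jH(q^j)\ge\Gamma(c)-\epsilon/2$. For some $\delta>0$, moving its atoms by at most $\delta$ keeps them in $\mathcal C$ and keeps the average cost at most $c$.

Apply Lemma 2 with accuracy $\epsilon/4$, and let $\Lambda$ be its norm bound. A satisfiable formula gives $\mathrm{opt}\le c$. For an unsatisfiable formula, $Ax$ is within distance $\epsilon/4$ of a variable independent of $y$, given $j$. Every predictor of width $r$ then has

$$\mathrm{Err}(h)\ge\sum_j\omega_jH(q^j)-\epsilon/4\ge\Gamma(c)-3\epsilon/4.$$

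Running the learner and estimating its error on fresh samples therefore decides satisfiability. This gives NP ⊆ BPP, and hence NP = RP.

The simulation needs only polynomially many random bits. Given the discrete choices, each coordinate of $x$ or $Ax$ is a rational affine function of the uniform variables. It is either constant or has density at most $2^{\mathrm{poly}}$. So the digits that are read can be computed exactly, except with exponentially small probability. ∎

## E. Proof of Theorems 3 and 4

**Theorem 3.** Let $f_i=e_i-\frac1K\mathbf 1\in\mathbb R^K$, and fix a rational $0<g<\frac1{K-1}$. Put

$$u=\frac1{K-1}-g,\qquad v=\frac{1+2g}{K-1}-g^2,\qquad t=\frac vu>1,\qquad \frac p{1-p}=\frac{u^2}{v}.$$

Under $P_y$, let $s=tf_y$ with probability $p$. Otherwise let $s=f_i+gf_y$, for a uniform $i\ne y$. Using $\sum_if_i=0$, we get

$$\mathbb E s=\big(pt-(1-p)u\big)f_y=0,$$

$$\mathbb E ss^\top=\frac{1-p}{K-1}\sum_if_if_i^\top+\big(pt^2-(1-p)v\big)f_yf_y^\top=\frac{1-p}{K-1}\sum_if_if_i^\top.$$

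With uniform $q$, this is a rational confusion. On the support of $P_y$, the score $s_y$ exceeds the third largest score by at least $g$.

Apply Lemma 2 with $\delta=g/4$ and accuracy $\epsilon/2$. A satisfiable formula gives top-2 separable data, after multiplying $W$ by $2/g$. An unsatisfiable formula gives top-$k$ accuracy at most $k/K+\epsilon/2$ for every predictor of width $r$. Conclude as in Appendix D. ∎

*Finite data sets.* Replace each uniform variable by a uniform variable on a fine grid. Along any one variable, the ordering of $K$ linear scores changes $O(K^2)$ times. The number of variables is constant. So a grid of constant size changes the accuracy of every linear scorer by at most $\epsilon/4$, and the resulting distribution has support of polynomial size.

*Two halfspaces.* Let $P_-$ put masses $\frac14,\frac38,\frac38$ on $(-5,-5),(-1,7),(7,-1)$. Let $P_+$ have independent coordinates, each equal to $49$ with probability $\frac1{97}$ and to $\frac12$ otherwise. Both have mean $(1,1)$ and covariance $24I$, and the positive quadrant separates them. Lemma 2 therefore gives the strengthening of Khot and Saket (2011) listed in Table 1.

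**Theorem 4.** Center the scores, so that $\mathcal C$ is the hexagon of vectors with sum $0$ and range at most $1$, viewed as a subset of $\mathbb R^2$. Let $\psi(s,y)=(\gamma-s_y+\min_{i\ne y}s_i)_+$. The hypothesis says that $\mathrm{opt}=0$.

For part 2, divide the confusion above by $t$. It then has range $1$ and margin

$$\frac gt=\frac{g(1-2g)}{1+2g-2g^2},$$

which equals $\gamma^*$ at $g=\sqrt6/2-1$. If $\gamma<\gamma^*$, choose a nearby rational $g$, shrink the scores slightly, and apply Lemma 2 with a small $\delta$.

For part 1, by Theorem 1 it suffices to show that $\Gamma(0)=0$. Here $H(q)=\min_yq_y$. So we must exclude three distributions $P_y$, each supported on the zero set of $\psi(\cdot,y)$, with equal moments.

For $\{y,i,l\}=\{1,2,3\}$, put

$$a_y=s_y-\frac{s_i+s_l}2,\qquad b_y=\frac{|s_i-s_l|}2,\qquad G_y=a_y-a_y^2+3b_y^2.$$

Each $G_y$ is a quadratic polynomial in $s$. We have $\sum_ya_y=0$ and $\sum_ya_y^2=3\sum_yb_y^2=\frac94\|s\|^2$. Therefore $\sum_yG_y=0$.

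On the zero set of $\psi(\cdot,y)$, we have $a_y+b_y\ge\gamma$ and $a_y\le1$. If $a_y\ge0$, then $G_y\ge0$, with equality only at $(a_y,b_y)=(1,0)$. If $a_y=-u<0$, then

$$G_y\ge2u^2+(6\gamma-1)u+3\gamma^2>0.$$

The last inequality is clear for $\gamma\ge1/6$. For $\gamma^*<\gamma<1/6$, it holds because the discriminant is negative.

Equal moments give $\sum_y\mathbb E_{P_y}G_y=0$. So each $P_y$ is the point mass at $(a_y,b_y)=(1,0)$. These three points are distinct, which contradicts the equality of the means. ∎

## F. Proof of Theorem 5

We use rejection sampling and a polynomial feature map, as in Diakonikolas et al. (2022) and Tiegel (2024). Put $\alpha=\min\{\tau,1\}/3$, $k=\lceil n^\alpha\rceil$, $K=n$ and $L=\lceil2n/\sqrt k\rceil$.

Draw $y$ uniformly. By rejection, obtain $\xi_y$ from a sample with $t\in[0,\frac14]$, and every other $\xi_i$ from a sample with $t\in[\frac12,\frac34]$. Each acceptance probability is at least $1/5$ for large $n$.

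Let $x$ be the concatenation of the tensors $(1,\xi_i)^{\otimes(4L+2)}$, divided by $d=K(n+1)^{4L+2}$. Then $\sqrt n\le\log d=O(n^{1-\alpha/2}\log n)$, which gives the stated bounds on $k$ and $K$.

If $t$ is independent of $\xi$, then $y$ is independent of $x$. Every list of size $\ell$ then has accuracy $\ell/K$.

Otherwise, put $g_i=\sqrt n\langle v,\xi_i\rangle$ and

$$s_i=\prod_{a=-L}^{L}\Big(g_i-a-\frac38\Big)\Big(g_i-a-\frac78\Big).$$

These scores are linear in $x$, with weights of norm $\mathrm{poly}(d)$.

Except with probability $e^{-\Omega(n^2)}$, all $K$ samples have $|e|<1/16$ and $\|\xi_i\|\le n$. In that case $\|x\|\le1$ and $s_y\ge16^{-(4L+2)}\ge1/d$. Moreover, $s_i<0$ for every $i\ne y$ with $|g_i|\le L$. The probability that at least $k$ other indices have $|g_i|>L$ is at most $(10Ke^{-2n/k})^k\le e^{-n}$.

The distribution is therefore within distance $2e^{-n}$ of a top-$k$ separable distribution with $\Lambda=\mathrm{poly}(d)$. This difference is negligible over $\mathrm{poly}(d)$ samples. Running the learner and testing its accuracy distinguishes the two cases in time $2^{O(n^{1-\alpha/2}\log n)}$, contrary to Assumption 1. ∎

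## G. Proof of Theorem 6

**Part 1.** Non-negativity and symmetry give $0\le\psi\le C$. Choose rational points $s^y$ with $\psi(s^y,y)<\epsilon/2$, and a small rational $\kappa>0$.

Let $T_i$ equal $s^i$ with probability $1-\kappa$, and $-(1-\kappa)s^i/\kappa$ otherwise. Let $B_i$ be Bernoulli with mean $\kappa^2$, and take all these variables independent. Let $P_y$ be the law of

$$T_y+\kappa^{-1}\sum_{i\ne y}B_iT_i.$$

It has mean $0$ and covariance $\sum_i\mathrm{Cov}(T_i)$ for every $y$. It equals $s^y$ with probability at least $1-K\kappa$.

Apply Lemma 2 with uniform $q$, width $K$, and sufficiently small $\kappa$, $\delta$ and accuracy parameter. A satisfiable formula gives a linear model of risk at most $\epsilon$. For an unsatisfiable formula, every $Wx$ is nearly independent of $y$, so its risk is at least $C/K-\epsilon/2$. Estimating the risk of the returned model decides satisfiability.

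**Part 2.** The loss is regular because its zero sets are closed intervals of positive length. Consider a confusion with common mean $\mu$, and put $\eta_y=P_y(ys<\gamma)$. Then $y\mu\ge\gamma-(1+\gamma)\eta_y$ for both labels. Adding these inequalities gives $\eta_++\eta_-\ge2\gamma/(1+\gamma)$. Hence

$$\mathrm{cost}\ge\frac{2\gamma}{1+\gamma}\min\{q_+,q_-\}=\frac{2\gamma}{1+\gamma}H(q).$$

Together with $H(q)\le1/2$, this proves the upper bound on $\Gamma$.

For equality, let $P_y$ put mass $1/(1+\gamma)$ on $y\gamma$ and mass $\gamma/(1+\gamma)$ on $-y$. Both distributions have mean $0$ and second moment $\gamma$. With uniform $q$, the cost is $\gamma/(1+\gamma)$ and $H(q)=1/2$. Mixing this confusion with one of cost $0$ gives the whole curve. ∎
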